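# The Sparse Group Lasso Locates Change-Points in High Dimensional Regression with Oracle Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the sparse group Lasso (SGL) of Zhang, Geng and Lai for a linear model with $n$ observations, $p$ features and $s$-sparse coefficients that change at unknown times. Their location bound is of order $s^2\sqrt{n\log p}$. We show that the same convex program, with its two penalties suitably balanced, is as accurate as an oracle that knows all the coefficients. The SGL spreads each jump over a cluster of times. For a jump of size $J$ and noise variance $\sigma^2$, the weighted median of the cluster has error of order $1+\sigma^2/J^2$, with an exponential tail and no factor depending on $n$, $p$ or $s$. For comparable jumps and segment lengths, this requires only $n\min(1,J^2/\sigma^2)\gtrsim s\log(np)$. When this ratio diverges, every quantile of the cluster agrees asymptotically with that of an oracle isotonic fit. For small jumps, the mean of the middle third of the cluster has limiting normalized mean squared error $171/8$. This is below the value $26$ of least squares with known coefficients. A blockwise version covers any number of change-points.**

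***Index Terms*—Change-point localization; Isotonic regression; Oracle property; Sparse group Lasso; Total variation.**

## I. INTRODUCTION

A regression model fitted to a long record often has more features than observations, and its coefficients may not stay the same throughout the record. The times of change and the sparse coefficients must then be estimated together.

Zhang, Geng and Lai [1] proposed to do this with one convex program, which puts a sparse group Lasso (SGL) penalty on the successive differences of the coefficients. Suppose that the segments have length of order $n$, the jumps are bounded below, and $s^4\log p=o(n)$. They bound the location error by $Cs^2\sqrt{n\log p}$ and the squared coefficient error by $Cs^2\sqrt{\log p/n}$. Their two-sided location bound is conditional on the fit having the correct number of jumps.

Later work obtained better rates with other estimators. Rinaldo et al. [2] use dynamic programming and reach an error of order $s\log(np)/J^2$ for jumps of size $J$. Projection and scanning methods [3]–[6] weaken the signal condition, in several cases to one that is linear in $s$. The sharpest location result known to us is that of Xu, Wang, Zhao and Yu [7]. They run a dynamic program over Lasso fits and refine its output by least squares. This gives the rate $O_P(J^{-2})$ and the limit law of least squares with known coefficients. With $I_{\min}$ the shortest segment length, their Assumption 4 requires $I_{\min}J^2\gg s^2\log^3(np)$ even for independent Gaussian data.

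In this paper, we show that the SGL fit needs no refinement. It is enough to read quantiles off the sizes of its jumps. The median attains the optimal rate and the oracle limit law under a signal condition of order $s\log(np)$. For small jumps, a trimmed mean has a different limit law, whose second moment is about 18% smaller than that of the law in [7]. We also show that, under our tuning and for jumps not much larger than the noise, the raw number of fitted jumps diverges. Some grouping of the jumps is therefore unavoidable.

The proof shows that near a change-point the fitted path runs along a line, on which it solves a one dimensional isotonic problem up to a small error. The difficulty is that this line depends on the observations that decide the location, and there may be far fewer than $s$ of them. We delete these observations and solve the program again. We then show that the original fit is close to a set that is built from the second fit and has dimension-free Gaussian width.

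Our work is also related to total variation denoising. Post-processing and pointwise bounds for the fused and group fused Lasso appear in [8], [9], the failure of exact jump recovery is discussed in [10], and univariate limit theory is developed in [11]. For scalar signals, the level sets of a total variation fit solve binary segmentation problems [12]. Proposition 2 is an approximate form of this fact for high dimensional regression. We borrow several other ideas: the $\sqrt s$ balance of the penalties [13], interpolating dual vectors [14], the count of active Lasso coordinates [15], leave-out comparisons [16], and Lipschitz decoders for sparse vectors [17].

Like [1], and unlike [7], we assume independent Gaussian data. Our tuning uses an upper bound on the sparsity and a lower bound on the spacing. We do not treat the generalized linear models of [1].

Section II gives the model and the estimators. Section III states the results. Section IV allows arbitrary spacing, and Section V concludes. The proofs are in the appendices.

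## II. MODEL

### A. Notation

Intervals of times are sets of integers, and $[n]=\{1,\dots,n\}$ with $n\ge3$. For an interval $I$, the matrix $X_I$ has rows $x_i^T$, $i\in I$. Subvectors are written in the same way. An unmarked norm is Euclidean. For a bounded set $T$ and a standard Gaussian vector $g$, let
$$\operatorname{rad}(T)=\sup_{v\in T}\|v\|,\qquad \operatorname{gw}(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle .$$
Fix $\ell\ge\log(np)$ and put $q=s\ell$. The positive constants $c,C$ may change from line to line. They depend only on $\phi_-,\phi_+,\vartheta$ in A1 and A2 below.

### B. Problem Formulation

We observe
$$y_t=x_t^T\beta_t^*+\epsilon_t,\qquad t\in[n],$$
where the $\epsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. There are times $1=t_0^*<\dots<t_{K^*+1}^*=n+1$ such that $\beta_t^*=\alpha_k^*$ on the $k$th segment $[t_{k-1}^*,t_k^*)$. Each $\alpha_k^*$ has at most $s\ge1$ nonzero entries. Put $\alpha_0^*=0$ and $\delta_k=\alpha_{k+1}^*-\alpha_k^*$. For $k\in[K^*]$, let $J_k=\|\delta_k\|>0$ and $e_k=\delta_k/J_k$. The smallest and largest of these $J_k$ are $J_{\min}$ and $J_{\max}$.

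With $\beta_0=0$, let $\hat\beta$ be any measurably chosen minimizer of
$$\frac1n\sum_{t=1}^n(y_t-x_t^T\beta_t)^2+2\lambda\sum_{t=1}^nN(\beta_t-\beta_{t-1}),\qquad N(v)=\|v\|_2+\frac{\|v\|_1}{\sqrt s}.\tag{1}$$
This is program (7) of [1], with $\gamma=\sqrt s/(1+\sqrt s)$ and $\lambda_n=2\lambda/\gamma$. Write $\hat\theta_t=\hat\beta_t-\hat\beta_{t-1}$, and call $m_t=\|\hat\theta_t\|$ the *mass* at $t$.

The locations are computed from the masses alone. Let $\omega=\lfloor\vartheta n/10\rfloor$ and fix a threshold $\zeta$. Call a time $t>2\omega+1$ *heavy* if $\sum_{|j-t|\le\omega}m_j>\zeta$. Split the heavy times into groups wherever two successive ones are more than $4\omega$ apart. The smallest intervals containing these groups are the *clusters* $\hat Z_1,\dots,\hat Z_{\hat K}$. For $0<z<1$, define
$$F_{k,t}=\frac{\sum_{j\in\hat Z_k,\,j\le t}m_j}{\sum_{j\in\hat Z_k}m_j},\qquad \hat t_k(z)=\min\{t:F_{k,t}\ge z\}.$$
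Our estimators are the median and the trimmed mean,
$$\hat t_k=\hat t_k(1/2),\qquad \bar t_k=3\int_{1/3}^{2/3}\hat t_k(z)\,dz.$$
With $\hat t_0=1$ and $\hat t_{\hat K+1}=n+1$, let $\hat\alpha_k$ be the value of $\hat\beta$ at $\lfloor(\hat t_{k-1}+\hat t_k)/2\rfloor$. If $\hat K\ne K^*$, every location error is counted as $n$.

### C. Assumptions on Data

**A1.** The $x_t$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the noise. The eigenvalues of the unknown matrix $\Sigma$ lie in $[\phi_-,\phi_+]\subset(0,\infty)$.

**A2.** $I_{\min}:=\min_k(t_{k+1}^*-t_k^*)\ge\vartheta n$.

The tuning condition involves a sufficiently large constant $C_0=C_0(\phi_-,\phi_+,\vartheta)$.

**B1.** (i) $n\ge C_0q$ and $\lambda\ge C_0\sigma\sqrt{q/n}$. (ii) $C_0\lambda\le\zeta\le J_{\min}/2$, where $J_{\min}=\infty$ if $K^*=0$.

These conditions hold throughout Section III. We need no bound on $\|\alpha_1^*\|$, no incoherence condition, and no lower bound on individual nonzero entries.

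## III. CONSISTENCY

### A. Preliminary

Put
$$b=n\lambda,\quad d_t=\hat\beta_t-\beta_t^*,\quad w_t=x_t^Td_t,\quad r_t=\epsilon_t-w_t,\quad u_t=\sum_{i\ge t}x_ir_i.$$
If $N^*$ is the dual norm of $N$, the optimality conditions for (1) are
$$N^*(u_t)\le b,\qquad \langle u_t,\hat\theta_t\rangle=bN(\hat\theta_t).\tag{2}$$
Let $b\hat e_t$ be $u_t$ soft-thresholded entrywise at level $b/\sqrt s$. By (2), $u_t/b$ is a subgradient of $\|\cdot\|_2$ at $\hat\theta_t$ plus $s^{-1/2}$ times a subgradient of $\|\cdot\|_1$. It follows that
$$\|\hat e_t\|\le1,\qquad \|u_t-b\hat e_t\|_\infty\le b/\sqrt s,\qquad \hat\theta_t=m_t\hat e_t.\tag{3}$$

Let $\rho_t=\min_{0\le k\le K^*}|t-t_k^*|$. The next two lemmas do not use B1(ii).

**Lemma 1.** *There is an event $\mathcal G$ of probability at least $1-e^{-4\ell}$ on which every minimizer of (1) satisfies the following.*

*(a) $\|w\|^2\le Cn\lambda^2$.*

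*(b) For every $h\ge Cq$, both $\sum_{\rho_t\ge h}m_t$ and $\max_{\rho_t\ge h}\|d_t\|$ are at most $Cn\lambda/h$.*

*(c) For $k\in[K^*]$, with sums over $|t-t_k^*|\le2\omega$,*
$$\Big|\sum m_t-J_k\Big|\le C\lambda,\qquad \sum m_t\|\hat e_t-e_k\|^2\le C\lambda.$$

**Lemma 2.** *On $\mathcal G$, all $\hat e_t$ are supported on one set of at most $Cs$ coordinates. For $I=[t,t')$,*
$$\|\hat e_t-\hat e_{t'}\|^2\le Cb^{-2}\big(q\|\epsilon_I\|^2+(|I|+q)\|w_I\|^2\big).\tag{4}$$
*For an interval $I_0$, put $R^2=(|I_0|+q)/n$. The set $\{\hat e_t:t\in I_0\}$ has diameter and Gaussian width at most $CR$. For each $\chi>0$, it is covered by at most $1+CR^2/\chi^2$ balls of radius $\chi$ centered in the set.*

Both lemmas are proved in Appendix A. We now define the benchmark.

**Definition 1.** For $k\in[K^*]$, define $L_{k,z}$ on $[t_{k-1}^*,t_{k+1}^*]$ by $L_{k,z}(t_k^*)=0$ and
$$L_{k,z}(t+1)-L_{k,z}(t)=(x_t^T\delta_k)\big(y_t-x_t^T\alpha_k^*-z\,x_t^T\delta_k\big).$$
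The *oracle quantile* $t_k^\circ(z)$ is its first minimizer.

Thus $t_k^\circ(1/2)$ is the least squares estimator of $t_k^*$ when all other parameters are known. More generally, $t_k^\circ(z)$ is where the least squares fit of the form $\alpha_k^*+f_t\delta_k$, with $f_t$ nondecreasing, crosses level $z$.

### B. Results for General Models

Two quantities govern the $k$th change-point:
$$h_k=1+\frac{\sigma^2}{J_k^2},\qquad \eta_k=\Big(\frac{\lambda}{J_k}+\frac{J_kq}{n\lambda}\Big)^{1/3}.$$
The first is the scale of the location error. The second measures the distance from the oracle. Propositions 1–3 hold in finite samples and are proved in Appendix B.

**Proposition 1.** *On $\mathcal G$, we have $\hat K=K^*$, $\max_k\|\hat\alpha_k-\alpha_k^*\|\le C\lambda$, and*
$$[t_k^*-\omega/2,\,t_k^*+\omega/2]\subset\hat Z_k\subset[t_k^*-2\omega,\,t_k^*+2\omega].$$

The next result reduces the SGL to a one dimensional problem.

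**Proposition 2.** *Suppose $\eta_k\le c$. Let $h$ be an integer with $h_k\le h\le\eta_k^2n$, and put $\overline W=[t_k^*-h,t_k^*+h]$. With probability at least $1-5e^{-h/h_k}-2e^{-4\ell}$, the event $\mathcal G$ and the following implication hold. If $\overline W$ carries at least half the mass of $\hat Z_k$, then*
$$L_{k,z}(\hat t_k(z))\le\min_{t\in\overline W}L_{k,z}(t)+C\eta_kJ_k^2h$$
*for every $z\in(0,1)$ with $\hat t_k(z)\in\overline W$.*

For fixed $z$, the drift of $L_{k,z}$ across the window is of order $J_k^2h$. The relative error is therefore of order $\eta_k$, even in windows much shorter than $s$.

**Proposition 3 (Location error).** *Let $0<z_0\le1/4$ and $\eta_k\le cz_0$. For all $v>0$,*
$$\mathbb P\Big\{\sup_{z_0\le z\le1-z_0}|\hat t_k(z)-t_k^*|\ge v\Big(1+\frac{\sigma^2}{J_k^2}\Big)\Big\}\le Ce^{-cz_0^2v}+e^{-2\ell}.$$
*In particular, this bound holds for $\hat t_k$ and $\bar t_k$.*

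Propositions 4–6 concern a sequence of models with $\phi_-,\phi_+,\vartheta$ fixed and $\eta_k\to0$. They are proved in Appendix C.

**Proposition 4 (Oracle property).** *For each fixed $z\in(0,1)$,*
$$\hat t_k(z)-t_k^\circ(z)=o_P(h_k).$$
*If $\sigma/J_k$ is bounded, then $\mathbb P\{\hat t_k(z)=t_k^\circ(z)\}\to1$. If $\sigma/J_k\to0$, then $\mathbb P\{\hat t_k(z)=t_k^*\}\to1$.*

**Proposition 5.** *If $J_k/\sigma$ is bounded, the number of $t\in\hat Z_k$ with $\hat\theta_t\ne0$ tends to infinity in probability.*

In this regime, the event on which Propositions 1 and 2 of [1] are stated has vanishing probability. The extra jumps are useful, however. Let $\mathbb B$ be a two-sided standard Brownian motion, and put
$$\varsigma_k^2=\frac{\sigma^2}{\delta_k^T\Sigma\delta_k},\qquad U(z)=\operatorname*{argmin}_{u\in\mathbb R}\{\mathbb B(u)+\max(u,0)-zu\}.$$

**Proposition 6 (Improvement on least squares).** *If $J_k/\sigma\to0$, then*
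$$\frac{\hat t_k-t_k^*}{\varsigma_k^2}\Rightarrow U(1/2),\qquad \frac{\bar t_k-t_k^*}{\varsigma_k^2}\Rightarrow\bar U:=3\int_{1/3}^{2/3}U(z)\,dz.$$
*The mean squared errors of $\hat t_k$ and $t_k^\circ(1/2)$ are both $(26+o(1))\varsigma_k^4$, whereas*
$$\mathbb E(\bar t_k-t_k^*)^2=\Big(\frac{171}{8}+o(1)\Big)\varsigma_k^4.$$

The value $\mathbb EU(1/2)^2=26$ is classical [18]. The trimmed mean does not reach the constant $16\sum_{j\ge1}j^{-3}\approx19.23$ of the Bayes estimator with known parameters [19]. It closes about two thirds of the gap.

### C. Simplified Results for Specific Regimes

Take $\ell=\log(np)$.

**Remark 1.** Let $\lambda=C_0\sigma\sqrt{q/n}+\sqrt{J_{\min}J_{\max}q/n}$ and $\zeta=C_0\lambda$. Propositions 1–3, with $z_0=1/4$, apply to all change-points once
$$\frac{nJ_{\min}^2}{\sigma^2s\log(np)}\qquad\text{and}\qquad\frac{nJ_{\min}}{J_{\max}\,s\log(np)}$$
exceed a large constant. If both ratios diverge, then $\max_k\eta_k\to0$. When $J_{\max}=O(\sigma)$, only the first ratio matters, and $\lambda=C_0\sigma\sqrt{q/n}$ suffices.

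**Remark 2.** In the regime of [1, Section III-C], $\sigma$ is fixed, $J_{\min}=\Omega(1)$, $J_{\max}=O(s)$ and $s^4\log p=o(n)$. The choice $\lambda=C_0\sigma\sqrt{q/n}$ gives $\eta_k^3=O(s\sqrt{q/n})\to0$. The location error is then $O_P(1)$ in place of $s^2\sqrt{n\log p}$. The squared coefficient error is $O_P(s\log(np)/n)$ in place of $s^2\sqrt{\log p/n}$.

**Remark 3.** For $J_k\le\sigma$, the exponent in Proposition 3 is optimal up to a constant. Moving $t_k^*$ by $2h$ gives Kullback–Leibler divergence $h/\varsigma_k^2$. By the Bretagnolle–Huber inequality, any estimator errs by at least $h$ with probability at least $\frac14e^{-h/\varsigma_k^2}$ under one of the two models. Also, for $s\le p^{1/2-c}$ and $\log n\lesssim\log p$, the first condition in Remark 1 matches the detection lower bound of [6, Theorem 1] in the range covered by that theorem.

## IV. GENERAL SPACING

We now replace A2 by a known bound $I_{\min}\ge\Delta$, with no restriction on $n/\Delta$ or $K^*$. Let $\Delta_0=\lfloor\Delta/30\rfloor$. Apply the method of Section II, with $\vartheta=1/7$ and $\ell=2\log(np)$, to each block $(i\Delta_0,(i+7)\Delta_0]\subset[n]$.

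A block that has a cluster reports the median and the trimmed mean of its first cluster. Sort the reports by their medians and split them into groups at gaps larger than $14\Delta_0$. Let $\hat K$ be the number of groups. Let $\hat t_k$ and $\bar t_k$ be the sample medians of the two kinds of report in group $k$.

**Proposition 7.** *Assume A1. In B1 and in $\eta_k$, replace $n$ by $7\Delta_0$, keeping $q=2s\log(np)$. Then $\mathbb P\{\hat K\ne K^*\}\le(np)^{-2}$. If $\eta_k\le c$, then*
$$\mathbb P\big\{\max(|\hat t_k-t_k^*|,|\bar t_k-t_k^*|)\ge vh_k\big\}\le Ce^{-cv}+(np)^{-2},$$
*with constants depending only on $\phi_-,\phi_+$. If $\eta_k\to0$, then Proposition 4 for $z=1/2$ and Proposition 6 also hold.*

The proof is in Appendix D. For $\Delta\asymp I_{\min}$ and $J_{\max}=O(\sigma)$, the limit laws thus require only $I_{\min}J_{\min}^2\gg\sigma^2s\log(np)$.

## V. CONCLUSION

Near each change-point, the SGL fit behaves like an isotonic regression along the true jump direction. Its median attains the optimal dimension-free rate and matches oracle least squares. For small jumps, its trimmed mean has strictly smaller asymptotic risk. We do not know whether these conclusions persist when $\gamma$ stays fixed as $s$ grows.

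## APPENDIX A
## PROOF OF THE SUPPORTING LEMMAS

### A. Gaussian Tools and the Event $\mathcal G$

We use four standard facts [20, Chapters 5 and 7–9]. Here $G$ is an $m\times p$ standard Gaussian matrix, the sets are bounded, and $\chi>0$.

- **(T1) Matrix deviation.** If $T$ is symmetric, then with probability at least $1-2e^{-\chi^2}$,
$$\sup_{v\in T}\big|\|Gv\|-\sqrt m\|v\|\big|\le C(\operatorname{gw}T+\chi\operatorname{rad}T).$$
- **(T2) Chevet's inequality with Gaussian concentration.** With probability at least $1-e^{-\chi^2}$,
$$\sup_{u\in\mathcal U,v\in T}u^TGv\le C(\operatorname{gw}\mathcal U\operatorname{rad}T+\operatorname{rad}\mathcal U\operatorname{gw}T+\chi\operatorname{rad}\mathcal U\operatorname{rad}T).$$
- **(T3) Sudakov–Fernique.** An $M$-Lipschitz map increases Gaussian width by at most the factor $M$.
- **(T4) Dudley.** $\operatorname{gw}T\le C\int_0^{\operatorname{diam}T}\sqrt{\log\mathsf N(T,\chi)}\,d\chi$, where $\mathsf N$ is the covering number.

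The event $\mathcal G$ consists of (5)–(8) below. Their constants are chosen so that the total failure probability is at most $e^{-4\ell}$.

The unit ball of $N$ has radius at most $1$ and width at most $C\sqrt q$. By (T1), (T3) and a union bound, for all intervals $I$ and all $v$,
$$c\sqrt{|I|}\,\|v\|-C\sqrt q\,N(v)\le\|X_Iv\|\le C\sqrt{|I|+q}\,N(v).\tag{5}$$
Gaussian tails given $\epsilon$, and chi-square tails, give for all intervals
$$\|X_I^T\epsilon_I\|_\infty\le C\sqrt\ell\,\|\epsilon_I\|,\qquad\|\epsilon_I\|^2\le C\sigma^2(|I|+\ell).\tag{6}$$

For $S\subset[p]$ and times $(t_j)_{j\in S}$, let $M$ have columns $(x_{ij}1\{i\ge t_j\})_{i\in[n]}$, $j\in S$. For unit vectors $u,v$, the variable $u^TMv$ is Gaussian with variance at most $\phi_+$. A net argument and a union bound over the at most $(np)^{|S|}$ choices give, for all such $M$,
$$\|M\|_{\rm op}^2\le C(n+|S|\ell).\tag{7}$$

Let $e_0=\delta_0/\|\delta_0\|$, or a coordinate vector if $\delta_0=0$. Choose $n_0=\lceil Cq\rceil\ge q$ so that (5) gives $\|X_Ie_k\|^2\ge c|I|$ whenever $|I|\ge n_0$.

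Fix $0\le k\le K^*$ and a segment adjacent to $t_k^*$. Number its observations $1,2,\dots$ outward from $t_k^*$. Cut it into $B_0=[1,n_0]$ and $B_j=(2^{j-1}n_0,2^jn_0]$, truncating the last block. For $j\ge1$, put $n_j=2^{j-1}n_0$ and
$$Y_j=\max_{h\in B_j}\Big|\sum_{i\in B_j,\,i\le h}\epsilon_ix_i^Te_k\Big|,$$
with $Y_j=0$ beyond the last block. Given a design satisfying (5), the $Y_j$ are independent. The Gaussian maximal inequality gives $\mathbb E\exp\{Y_j^2/(C\sigma^2n_j)\}\le2$. There are at most $3\ell$ blocks, so Markov's inequality yields
$$\sum_jY_j^2/n_j\le C\sigma^2\ell\tag{8}$$
for each of the at most $2/\vartheta$ choices of $k$ and segment.

### B. Proof of Lemma 1

We will choose a small constant $\nu$, then a large integer $R$, and then $C_0\ge1/\nu$. Until these are fixed, $c$ and $C$ do not depend on them.

*1) Curvature of the penalty.* For $0\le k\le K^*$, let
$$S_k=\operatorname{supp}e_k,\qquad g_k=e_k+\operatorname{sign}(e_k)/\sqrt s,\qquad D_k(v)=N(v)-\langle g_k,v\rangle.$$
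With $m=\|v\|$, we have
$$D_k(v)\ge m-\langle e_k,v\rangle+\|v_{S_k^c}\|_1/\sqrt s,$$
$$N(v-me_k)\le(1+\sqrt2)\sqrt{2m(m-\langle e_k,v\rangle)}+\|v_{S_k^c}\|_1/\sqrt s.$$
If $N^*(\xi)\le b/2$, the arithmetic–geometric mean inequality therefore gives
$$\langle\xi,v\rangle\le\tfrac b2D_k(v)+\|v\|\big(\langle\xi,e_k\rangle+6N^*(\xi)^2/b\big).\tag{9}$$

*2) A dual path.* On a segment adjacent to $t_k^*$, use the outward numbering. For $i\in B_j$, set
$$\mu_j=\nu\lambda+C_1Y_{j+1}/n_j,\qquad\psi_i=\epsilon_i1\{j\ge1\}\pm\mu_jx_i^Te_k,$$
with the plus sign to the right of $t_k^*$ and the minus sign to the left. In the original time index, define $\xi_{t_k^*}=0$ and $\xi_t-\xi_{t+1}=x_t\psi_t$. Let $h=|t-t_k^*|$ and
$$Q_h=\sum_j\mu_j\|X_{B_j\cap[h]}e_k\|^2.$$

The complete blocks give $Q_h\ge c\nu\lambda h$ for $h\ge n_0$. If $h\in B_j$, they also give $Q_h\ge cC_1(Y_1+\dots+Y_j)$. With $C_1=2/c$, it follows that
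$$\langle\xi_t,e_k\rangle\le-Q_h/2.$$

By (8) and Cauchy–Schwarz,
$$\sum_j\mu_jn_j\le2\nu b+C\sigma\sqrt{n\ell}\le C\nu b.$$
Hence $Q_h\le C\nu b$ by (5). We now use the dual form of the upper bound in (5), together with (6) and $N^*(v)\le\sqrt s\|v\|_\infty$:
$$N^*(\xi_t)\le C\sum_j\mu_j\sqrt{n_j}\,\|X_{B_j\cap[h]}e_k\|+C\sigma\sqrt{qh}\,1\{h>n_0\}\le C\sqrt{\nu bQ_h}\le C\nu b.$$
For small $\nu$, (9) shows that $\bar u_t=bg_k+\xi_t$ satisfies
$$bN(v)-\langle\bar u_t,v\rangle\ge\tfrac b4D_k(v)+c\nu\lambda\rho_t1\{\rho_t\ge n_0\}\|v\|.\tag{10}$$
On the same segment, (5), (6) and (8) give
$$\|\epsilon-\psi\|^2\le C\sigma^2q+C\sum_j\mu_j^2n_j\le Cn\lambda^2.$$

*3) Joining the paths.* The *middle* of segment $k$ consists of its times at distance at least $\vartheta n/4$ from both $t_{k-1}^*$ and $t_k^*$. Split it into $R$ intervals of length comparable to $n/R$. Let $A_k$ be one with the smallest value of $\sum N(\hat\theta_t)$, and let $a_k$ be its first point. Put $a_0=0$, $a_{K^*+2}=n$ and $d_0=0$.

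On the zone $(a_k,a_{k+1}]$, $0\le k\le K^*$, use the path built from $t_k^*$. On the last zone, $k=K^*+1$, use $g_k=0$, $D_k=N$, $\psi=\epsilon$ and $\xi_t=\sum_{i\ge t}x_i\epsilon_i$. Here too $N^*(\xi_t)\le C\nu b$, so (10) holds. Define
$$P=\sum_k\sum_{a_k<t\le a_{k+1}}D_k(\hat\theta_t),\qquad V=\frac1n\sum_{\rho_t\ge n_0}\rho_tm_t.$$
All true coefficients are supported on $\bigcup_kS_k$, which has at most $Cs$ elements. Thus
$$N(d_t)\le C\|d_t\|+P.\tag{11}$$

With $\theta_t^*=\beta_t^*-\beta_{t-1}^*$, condition (2) implies
$$\|w\|^2+b\sum_t\big(N(\hat\theta_t)-N(\theta_t^*)\big)\le\langle\epsilon,w\rangle.$$
Moreover, $\langle\bar u_t,\theta_t^*\rangle=bN(\theta_t^*)$. On a zone $(a,a']$, summation by parts with that zone's path gives
$$\sum_t\langle\bar u_t,\hat\theta_t-\theta_t^*\rangle=\sum_t\psi_tw_t+\langle\bar u_{a'+1},d_{a'}\rangle-\langle\bar u_{a+1},d_a\rangle.$$
The boundary terms at $0$ and $n$ vanish. By (11), each term at another $a_k$ has absolute value at most $Cb\|d_{a_k}\|+C\nu bP$. Sum over the zones, apply (10), and fix $\nu$ small. This yields
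$$\|w\|^2+\tfrac b8P+c\nu bV\le C\sqrt n\,\lambda\|w\|+Cb\sum_{k=1}^{K^*+1}\|d_{a_k}\|.\tag{12}$$

*4) The errors at the joins.* Since $N(v)\le D_k(v)+3\|v\|$, the choice of $A_k$ gives $\sum_{t\in A_k}N(\hat\theta_t)\le C(P+V)/R$. For $i\in A_k$,
$$x_i^Td_{a_k}=w_i-\sum_{a_k<j\le i}x_i^T\hat\theta_j.$$
Apply both sides of (5), and then (11). When $Rq/n$ is small, we get
$$\|d_{a_k}\|\le C\sqrt{R/n}\,\|w\|+C(P+V)/R+C\sqrt{Rq/n}\,P.$$
Choose $R$ and then $C_0$ large. Inequality (12) becomes
$$\|w\|^2+cb(P+V)\le C\sqrt n\,\lambda\|w\|.$$
This proves (a). It also gives $P+V\le C\lambda$ and $\|d_{a_k}\|\le C\lambda$ for $k\in[K^*+1]$.

The mass bound in (b) follows from the bound on $V$. If $t$ lies in segment $k$, every $j$ between $t$ and $a_k$ has $\rho_j\ge\min(\rho_t,\vartheta n/4)$. Summing these masses gives the bound on $d_t$.

For (c), the interval $[t_k^*-2\omega,t_k^*+2\omega]$ lies in zone $k$, and
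$$\tfrac12m_t\|\hat e_t-e_k\|^2=m_t-\langle e_k,\hat\theta_t\rangle\le D_k(\hat\theta_t).$$
By (b), the sum of the $\hat\theta_t$ over this interval is within $C\lambda$ of $\delta_k$. Both claims now follow from $P\le C\lambda$. ∎

### C. Proof of Lemma 2

Let $\hat S$ be the union of the supports of the $\hat e_t$. For $j\in\hat S$, choose $t_j$ with $|u_{t_j,j}|>b/\sqrt s$. By (6) and B1(i), $|\sum_{i\ge t_j}x_{ij}w_i|\ge b/(2\sqrt s)$. Then (7) and Lemma 1(a) give
$$\frac{|\hat S|b^2}{4s}\le C(n+|\hat S|\ell)\frac{b^2}{n}.$$
Since $q/n$ is small, $|\hat S|\le Cs$.

Soft-thresholding is a contraction in each coordinate, so $b\|\hat e_t-\hat e_{t'}\|\le\|(X_I^Tr_I)_{\hat S}\|$. Now (4) follows from (5) and (6).

On $I_0$, (4) gives $\|\hat e_t-\hat e_{t'}\|^2\le|f(t)-f(t')|$, where
$$f(t)=Cb^{-2}\sum_{i\in I_0,\,i<t}\big(q\epsilon_i^2+(|I_0|+q)w_i^2\big)\in[0,CR^2].$$
This bounds the diameter. Cutting the range of $f$ into pieces of length $\chi^2$ gives the cover, and (T4) gives the width. ∎

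## APPENDIX B
## PROOF OF THE FINITE SAMPLE RESULTS

### A. Proof of Proposition 1

By Lemma 1(b), the times with $\rho_t\ge\omega/2$ carry mass at most $C\lambda\le\zeta$. Every heavy time is therefore within $2\omega$ of some $t_k^*$ with $k\ge1$.

By Lemma 1(b,c), the mass within $\omega/2$ of $t_k^*$ is at least $J_k-C\lambda>J_k/2\ge\zeta$. So all times within $\omega/2$ of $t_k^*$ are heavy. Heavy times near the same change-point are at most $4\omega$ apart, and those near different ones are at least $6\omega$ apart. This proves the claims about $\hat K$ and $\hat Z_k$.

The time defining $\hat\alpha_k$ is within $2\omega+1$ of the midpoint of segment $k$. Lemma 1(b) bounds the error there by $C\lambda$. ∎

### B. Proof of Proposition 2

Write $\tau,\kappa,e,\alpha,\delta,\eta,h_*,F_t,L_z$ for $t_k^*,J_k,e_k,\alpha_k^*,\delta_k,\eta_k,h_k,F_{k,t},L_{k,z}$. Put
$$a=\tau-2\omega-1,\qquad Z=(a,\tau+2\omega],\qquad H=\lfloor\eta^2n\rfloor,\qquad W=[\tau-h,\tau+h).$$
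Since $\sigma^2q\le n\lambda^2$,
$$\lambda\le\eta^3\kappa,\qquad qh_*\le\eta^3b/\kappa\le\eta^6n.\tag{13}$$
For small $\eta$, this gives $Cq\le H/4$ and $H\le\omega/2$. On $\mathcal G$,
$$\sum_{t\in Z,\ |t-\tau|\ge H/4}m_t\le C\eta\kappa,\qquad\max_{|t-\tau|\le H}\|\hat e_t-e\|\le C\eta.\tag{14}$$
The first bound is Lemma 1(b). With Lemma 1(c), it yields a time within $H/4$ of $\tau$ at which $\|\hat e_t-e\|^2\le C\eta^3$. The diameter bound of Lemma 2 then gives the second.

Define the seminorm
$$\Gamma(v)=\max\Big\{\frac{\|X_Wv\|}{\sqrt h},\ \max_{I\subset W}\frac{|\epsilon_I^TX_Iv|}{\kappa h}\Big\},$$
where $I$ runs over intervals, and put
$$\Xi=\Gamma(d_a)+\sum_{j\in Z}m_j\Gamma(\hat e_j-e).$$
We will show that, with the stated probability, the mass hypothesis implies
$$\Gamma(e)\le C,\qquad\Xi\le C\eta\kappa,\qquad\max_{j\in\overline W}\Gamma(\hat e_j-e)\le C\eta.\tag{15}$$

*1) The bounds (15) suffice.* Lemma 1 and Proposition 1 give $|\kappa F_i-\sum_{a<j\le i}m_j|\le C\lambda$ for $i\in Z$. Let $v_i=\hat\beta_i-\alpha-F_i\delta$. Then
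$$v_i=d_a+\sum_{a<j\le i}m_j(\hat e_j-e)+\Big(\sum_{a<j\le i}m_j-\kappa F_i\Big)e.$$
By (15), $\|(x_i^Tv_i)_{i\in W}\|\le C\eta\kappa\sqrt h$. Consequently $\|w_W\|\le C\kappa\sqrt h$.

Let $j=\hat t_k(z)\in\overline W$, and let $I\subset W$ be an interval. We have
$$\kappa\sum_{i\in I}r_ix_i^T\hat e_j-\sum_{i\in I}(x_i^T\delta)(y_i-x_i^T\alpha-F_ix_i^T\delta)=\kappa\sum_{i\in I}r_ix_i^T(\hat e_j-e)-\sum_{i\in I}(x_i^T\delta)(x_i^Tv_i).$$
By $r=\epsilon-w$, (15) and Cauchy–Schwarz, the right side has absolute value at most $C\eta\kappa^2h$.

Since $m_j>0$, (2) gives $\langle u_j-u_t,\hat e_j\rangle\ge0$ for every $t\in\overline W$. For $t>j$, take $I=[j,t)$. Then $\sum_Ir_ix_i^T\hat e_j\ge0$, and $F_i\ge z$ on $I$. For $t<j$, take $I=[t,j)$. Then the sum is nonpositive, and $F_i<z$ on $I$. In both cases $L_z(j)\le L_z(t)+C\eta\kappa^2h$.

*2) The fit without the window.* Delete the observations in $W$ and solve (1) on the remaining $n'=n-2h$ observations, with $\lambda'=b/n'$. This sample satisfies A1, A2 and B1(i) with $\vartheta/2$ and $C_0/2$. We take $C_0$ large enough for Lemmas 1 and 2 to apply to it, and call its good event $\tilde{\mathcal G}$.

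Return to the original time index, and extend the fit $\tilde\beta$ to $W$ by the value $\tilde\beta_{\tau-h-1}$. Put $\tilde w_i=x_i^T(\tilde\beta_i-\beta_i^*)$. Set $\tilde r_i=\epsilon_i-\tilde w_i$ outside $W$ and $\tilde r_i=0$ in $W$. The corresponding $\tilde\theta_t,\tilde u_t,\tilde e_t$ satisfy (2) and (3) at all times, and $\tilde e_t=\tilde e_\tau$ on $\overline W$.

Condition on the data outside $W$, and suppose that $\tilde{\mathcal G}$ holds. The auxiliary objects are chosen after this conditioning and do not appear in the proposition, so their measurability plays no role. Fix an integer $s_1\le Cs$ that bounds the support sizes of $d_a,e,\hat e_t,\tilde e_t$ on $\mathcal G\cap\tilde{\mathcal G}$. Define
$$T_1=\{v:\|v\|\le1,\ \|v\|_0\le3s_1\},\qquad T_2=\{\tilde e_t-e:|t-\tau|\le H\},$$
$$T_3=\{\tilde e_t:t\in[n]\}\cup\{e,\ (\tilde\beta_\tau-\alpha)/\kappa\}.$$
We have $\operatorname{gw}T_1\le C\sqrt q$. Apply Lemmas 1 and 2 and (14) to the shortened sample. They show that the radius and width of $T_2$ are at most $C\eta$, and those of $T_3$ are at most $C$.

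*3) A set that approximates $d_a$.* Let $B=[a,\tau-\omega]$, which is disjoint from $W$. By (5) for the shortened sample, the map $X_Bv\mapsto v$ is well defined and $C/\sqrt n$-Lipschitz on the images of $s_1$-sparse vectors. Kirszbraun's theorem states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Take such an extension.

Compose it with the map that soft-thresholds $v$ at level
$$\Big(\frac1{s_1}\sum_{i=s_1+1}^{2s_1}|v|_{(i)}^2\Big)^{1/2},$$
where $|v|_{(i)}$ are the decreasingly ordered magnitudes, padded with zeros. This map fixes $s_1$-sparse vectors and has $2s_1$-sparse values. It is $3$-Lipschitz, because the level is $s_1^{-1/2}$-Lipschitz and two outputs involve at most $4s_1$ coordinates. We obtain a $C/\sqrt n$-Lipschitz map $\Pi$, with $2s_1$-sparse values, such that $\Pi(X_Bv)=v$ for every $s_1$-sparse $v$.

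Let $X_B^{(j)}$ be $X_B$ with the rows before time $j$ set to zero. On $\mathcal G$, we have $\sum_{j\in B}m_j\le C\lambda$ and
$$X_Bd_a=w_B-\sum_{j\in B,\,j>a}m_jX_B^{(j)}\hat e_j.\tag{16}$$
With the same constant, define
$$\mathcal H=\Big\{\tilde w_B-\sum_{j\in B,\,j>a}\mu_jX_B^{(j)}\tilde e_j:\ \mu_j\ge0,\ \sum_j\mu_j\le C\lambda\Big\},\qquad T_4=\Pi(\mathcal H).$$

For $\chi\le1$, Lemma 2 covers the $\tilde e_j$ by $C/\chi^2$ balls of radius $\chi$. For each center $v$, the squared increments of $j\mapsto X_B^{(j)}v$ are additive, with total at most $Cn$. Hence $\{X_B^{(j)}\tilde e_j\}$ is covered by $C/\chi^4$ balls of radius $C\chi\sqrt n$. By (T4), its width is at most $C\sqrt n$, also after adding the origin.

Translation and convex hulls preserve width. So $\mathcal H$ has radius and width at most $C\lambda\sqrt n$. By (T3) and $\Pi(0)=0$, the radius and width of $T_4$ are at most $C\lambda$.

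*4) The randomness in the window.* With probability at least $1-e^{-h}$, we have $\|\epsilon_W\|^2\le7\sigma^2h$. Condition on such an $\epsilon_W$. Then $\Gamma(v)=\sup_{u\in\mathcal U}u^TX_Wv$, where $\mathcal U$ consists of the ball of radius $h^{-1/2}$ in $\mathbb R^{2h}$ and the vectors $\pm\epsilon_I/(\kappa h)$, padded with zeros.

We have $\operatorname{rad}\mathcal U\le C\sqrt{h_*/h}$. Doob's inequality and $h\ge h_*$ give $\operatorname{gw}\mathcal U\le C$. The sets $T_1,\dots,T_4$ do not depend on $X_W$. Apply (T2) to each $\Sigma^{1/2}T_i$ with $\chi^2=h/h_*$. With probability at least $1-4e^{-h/h_*}$,
$$\sup_{T_1}\Gamma\le CA,\qquad\sup_{T_2}\Gamma\le C\eta,\qquad\sup_{T_3}\Gamma\le C,\qquad\sup_{T_4}\Gamma\le C\lambda,\tag{17}$$
where $A=1+\sqrt{qh_*/h}$.

We now intersect these events with $\mathcal G$. The total failure probability is at most $5e^{-h/h_*}+2e^{-4\ell}$, and the rest of the proof is deterministic.

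If $h\ge qh_*$, then $A\le2$. In that case (15) follows from the bound for $T_1$, Lemma 1, (14) and Cauchy–Schwarz. Suppose from now on that $h<qh_*$. By (13),
$$A\le2\sqrt{\eta^3b/(\kappa h)}.\tag{18}$$

*5) Stability.* By (2) and (3) for the two fits,
$$\langle u_t-\tilde u_t,\hat\theta_t-\tilde\theta_t\rangle\ge bN(\hat\theta_t)-\langle\tilde u_t,\hat\theta_t\rangle\ge bm_t(1-\langle\tilde e_t,\hat e_t\rangle)\ge\tfrac b2m_t\|\hat e_t-\tilde e_t\|^2.$$
The left sides sum to $\sum_i(r_i-\tilde r_i)(w_i-\tilde w_i)$. Define
$$\mathcal E=\sum_{i\notin W}(w_i-\tilde w_i)^2+\frac b2\sum_tm_t\|\hat e_t-\tilde e_t\|^2+\frac12\|w_W\|^2.$$
Using $w_i\tilde w_i\le(w_i^2+\tilde w_i^2)/2$ in $W$, we obtain
$$\mathcal E\le\sum_{i\in W}\epsilon_ix_i^T(\hat\beta_i-\tilde\beta_\tau)+\tfrac12\|\tilde w_W\|^2\le\kappa h(\Xi+C\kappa).\tag{19}$$
The last step uses $\hat\beta_i-\tilde\beta_\tau=d_a+(\alpha-\tilde\beta_\tau)+\sum_{a<j\le i}m_j\hat e_j$ and the bound for $T_3$.

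Conversely, $\mathcal E$ controls $\Xi$. By Cauchy–Schwarz,
$$\sum_{j\in Z}m_j\|\hat e_j-\tilde e_j\|\le C\sqrt{\kappa\mathcal E/b}.$$
Let $d^\circ=\Pi\big(\tilde w_B-\sum_{j\in B,\,j>a}m_jX_B^{(j)}\tilde e_j\big)\in T_4$. From (16), (5) and $\lambda\le\kappa$,
$$\|d_a-d^\circ\|\le C\sqrt{\mathcal E/n}+C\sum_{j\in Z}m_j\|\hat e_j-\tilde e_j\|\le C\sqrt{\kappa\mathcal E/b}.$$
All these differences are $3s_1$-sparse. Also, (14) and (17) give $\sum_{j\in Z}m_j\Gamma(\tilde e_j-e)\le C\eta\kappa$. Therefore, by (17) and (18),
$$\Xi\le C\lambda+C\eta\kappa+CA\sqrt{\kappa\mathcal E/b}\le C\eta\kappa+C\eta\sqrt{\mathcal E/h}.$$
Together with (19), this proves $\mathcal E\le C\kappa^2h$ and $\Xi\le C\eta\kappa$.

*6) Individual directions.* By hypothesis, $\overline W$ has mass at least $\kappa/4$. Hence some $j_0\in\overline W$ satisfies
$$\|\hat e_{j_0}-\tilde e_\tau\|^2\le\frac{8\mathcal E}{b\kappa}\le\frac{C\kappa h}{b}.$$
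For any $j\in\overline W$, use (4), $\|w_W\|^2\le2\mathcal E$, $h<qh_*$ and (13) to get
$$\|\hat e_j-\hat e_{j_0}\|^2\le\frac{C(q\sigma^2h+(h+q)\kappa^2h)}{b^2}\le\frac{Cqh_*\kappa^2h}{b^2}\le\frac{C\kappa h}{b}.$$
Thus $\Gamma(\hat e_j-e)\le\Gamma(\tilde e_\tau-e)+CA\sqrt{\kappa h/b}\le C\eta$. This completes (15). ∎

### C. Proof of Proposition 3

Keep the notation above. If $I$ is the interval of observations between $t$ and $\tau$, and $z_0\le z\le1-z_0$, then
$$L_z(t)\ge z_0\|X_I\delta\|^2-|\epsilon_I^TX_I\delta|.$$
Let $h$ be even. On each side of $\tau$, apply a lower chi-square bound to the nearest $h/2$ observations. Apply an upper chi-square bound and the Gaussian maximal inequality to the nearest $h$, stopping at the end of the segment. Except with probability $Ce^{-cz_0^2h/h_*}$,
$$L_z(t)\ge cz_0\kappa^2h\quad\text{whenever }h/2\le|t-\tau|\le h,\ \ z_0\le z\le1-z_0.\tag{20}$$

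We may assume that $z_0^2v$ is large, since otherwise the claim is trivial. Let $M$ be the supremum in the proposition. It is attained at $z_0$ or $1-z_0$. On $\mathcal G$, (14) and $\eta\le cz_0$ give $M\le H/4$.

If $M\ge vh_*$, then $h/2\le M<h$ for some $h=2^i\lceil vh_*\rceil\le H$ with $i\ge1$. For this $h$, the window $\overline W$ contains both extreme quantiles, so it carries at least half the cluster mass. At the quantile attaining $M$, Proposition 2 gives $L_z\le C\eta\kappa^2h$. This contradicts (20) when $\eta\le cz_0$.

Summing the failure probabilities over $i$ gives at most
$$Ce^{-cz_0^2v}+(1+2\log_2n)e^{-4\ell}\le Ce^{-cz_0^2v}+e^{-2\ell}.\qquad∎$$

Since $L_z(t_k^\circ(z))\le0$, summing (20) over all these scales, without the restriction $h\le H$, gives the same exponential tail for the oracle quantiles.

## APPENDIX C
## PROOF OF THE LIMIT RESULTS

### A. Proof of Proposition 4

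By (13), $n\to\infty$ and $h_*=o(H)$. Passing to a subsequence, assume that $\delta^T\Sigma\delta/\kappa^2$ converges and that $\varsigma_k\to\varsigma\in[0,\infty]$.

If $\varsigma<\infty$, then $j\mapsto L_z(\tau+j)/(\delta^T\Sigma\delta)$ converges in law to a two-sided random walk. Its outward steps are $\varsigma gg'+(1-z)g^2$ on the right and $\varsigma gg'+zg^2$ on the left, with $g,g'$ independent standard normals. These steps have continuous laws.

If $\varsigma=\infty$, Donsker's theorem and the law of large numbers give
$$\sigma^{-2}L_z(\tau+\lfloor u\varsigma_k^2\rfloor)\Rightarrow\mathbb B(u)+\max(u,0)-zu$$
uniformly on compact sets of $u$.

In both cases the convergence is joint in $z$, since $L_z$ is affine in $z$. Call the limit $\mathcal L_z$. For fixed $z$, it almost surely has a unique minimizer, both globally and on a given compact interval. By the oracle tail bound, finitely many centered and rescaled oracle quantiles converge jointly to the corresponding global minimizers.

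Fix $z$, then $\chi>0$ and a large $R$, and take $h=\lceil Rh_*\rceil$. Apply Propositions 2 and 3 with $z_0=\min(z,1-z,1/4)$. Outside an event of probability $Ce^{-cz_0^2R}+o(1)$, both $\hat t_k(z)$ and $t_k^\circ(z)$ lie in $\overline W$, and
$$L_z(\hat t_k(z))-L_z(t_k^\circ(z))\le C\eta R(\sigma^2+\kappa^2).$$
Consider the smallest excess of $L_z/(\sigma^2+\kappa^2)$ over its minimum on $\overline W$, among points of $\overline W$ farther than $\chi h_*$ from the minimizer. Weak convergence and uniqueness of the limiting minimizer imply that this excess is bounded away from zero in probability. Since $\eta\to0$,
$$\limsup\mathbb P\{|\hat t_k(z)-t_k^\circ(z)|>\chi h_*\}\le Ce^{-cz_0^2R}.$$
Letting $R\to\infty$ proves the first claim.

If $h_*$ is bounded, the difference is an integer tending to zero in probability, which gives the second claim. If $\varsigma=0$, all limiting steps are positive, which gives the third. ∎

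### B. Proof of Proposition 5

Now $\varsigma>0$. On the positive half-line, $\mathcal L_1$ is a centered nondegenerate random walk or a Brownian motion, so it is unbounded below. Hence $\min\mathcal L_z\to-\infty$ as $z\uparrow1$.

For $1/2\le z<1$, we have $\mathcal L_z\ge\mathcal L_{1/2}$ on the negative half-line and $\mathcal L_z\ge\mathcal L_1$ on the positive one. The minimizer of $\mathcal L_z$ must therefore tend to $+\infty$. In particular, the levels $z=1-1/i$ almost surely give infinitely many distinct minimizers.

For any $M$, a sufficiently long finite list of these levels gives at least $M$ distinct minimizers with probability arbitrarily close to one. Proposition 4 and joint convergence transfer this to the $\hat t_k(z)$. Each of these is a time of positive mass. ∎

### C. Proof of Proposition 6

*1) Convergence.* Finitely many quantiles converge jointly by Appendix C-A. Quantile functions are monotone. So a Riemann sum with $M$ equal steps approximates $\bar t_k$ within $(\hat t_k(2/3)-\hat t_k(1/3))/M$. The same holds for the oracle and for $U$. This proves convergence in law, and also
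$$\bar t_k-3\int_{1/3}^{2/3}t_k^\circ(z)\,dz=o_P(h_k).\tag{21}$$

Errors are at most $n$, and $n^2e^{-2\ell}\le1=o(\varsigma_k^4)$. Integrating the tail in Proposition 3 shows that the squared normalized errors are asymptotically uniformly integrable. The same is true for the oracle. It remains to compute $\mathbb E\bar U^2$.

*2) The law of $\bar U$.* Put $\mathbb Y(u)=\mathbb B(u)+\max(u,0)$ and $\Lambda(z)=\sup_u\{zu-\mathbb Y(u)\}$. The function $\Lambda$ is convex with subgradient $U(z)$, so
$$\bar U=3\big(\Lambda(2/3)-\Lambda(1/3)\big).$$
The substitution $(u,z)\mapsto(-u,1-z)$ shows that $\bar U$ is symmetric.

For $x\ge0$, let $\Psi_z(u)=z(u-x)-\mathbb Y(u)+\mathbb Y(x)$. Then $\bar U>x$ exactly when $\sup\Psi_{2/3}>\sup\Psi_{1/3}$. We have $\Psi_{2/3}>\Psi_{1/3}$ to the right of $x$, and the reverse inequality to the left. The suprema are attained, so this event equals $\{\mathsf R_x>\mathsf S_x\}$, where
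$$\mathsf R_x=\sup_{u\ge x}\Psi_{2/3}(u),\qquad\mathsf S_x=\sup_{u\le x}\Psi_{1/3}(u).$$

These two variables are independent. Each of $\mathsf R_x$ and $\mathsf S_0$ is the supremum of a Brownian motion with drift $-1/3$, and so is exponential with rate $2/3$. Moreover,
$$\mathsf S_x=\big(\mathbb Y(x)-x/3\big)-\inf_{u\le x}\big(\mathbb Y(u)-u/3\big).$$
Thus $(\mathsf S_x)_{x\ge0}$ is Brownian motion with drift $2/3$, reflected at zero and started from the independent value $\mathsf S_0$. With $f_0(y)=e^{-2y/3}$, we obtain
$$\mathbb P\{\bar U>x\}=\mathbb Ef_0(\mathsf S_x),\qquad\mathbb E\bar U^2=4\int_0^\infty x\,\mathbb Ef_0(\mathsf S_x)\,dx.$$

*3) The second moment.* Define
$$f_1(y)=\tfrac92e^{-2y/3}-\tfrac94e^{-4y/3},\qquad f_2(y)=\tfrac92f_1(y)-\tfrac{27}8\big(y+\tfrac34\big)e^{-4y/3}.$$
For $i=1,2$, differentiation gives $f_i'(0)=0$ and $\frac12f_i''+\frac23f_i'=-f_{i-1}$. Since $\mathsf S_x\to\infty$, Itô's formula yields
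$$\mathbb Ef_i(\mathsf S_x)=\int_x^\infty\mathbb Ef_{i-1}(\mathsf S_u)\,du.$$
Hence $\mathbb E\bar U^2=4\mathbb Ef_2(\mathsf S_0)$. Finally,
$$\mathbb Ee^{-2\mathsf S_0/3}=\tfrac12,\qquad\mathbb Ee^{-4\mathsf S_0/3}=\tfrac13,\qquad\mathbb E\,\mathsf S_0e^{-4\mathsf S_0/3}=\tfrac16.$$
So $\mathbb Ef_1(\mathsf S_0)=\frac32$, and
$$\mathbb E\bar U^2=4\Big(\frac{27}4-\frac{27}8\cdot\frac5{12}\Big)=\frac{171}8.\qquad∎$$

## APPENDIX D
## PROOF OF THE RESULT IN SECTION IV

The coefficients change at most once inside each block. Call a block *good for $k$* if it has at least $\Delta_0$ observations on each side of the $k$th change. There are five or six such blocks. At most two other blocks contain this change.

Apply Proposition 1 to every good block and every block without a change. Except with probability $ne^{-4\ell}$, the former all report and the latter do not. Every report is then within $7\Delta_0$ of the change in its block. Reports for the same change are at most $14\Delta_0$ apart, and those for different changes are at least $16\Delta_0$ apart. Thus $\hat K=K^*$.

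Good reports form a strict majority in each group. Each sample median therefore lies between two good reports. Proposition 3 for at most six blocks gives the tail bound, since $ne^{-4\ell}+6e^{-2\ell}\le(np)^{-2}$.

If $\eta_k\to0$, then $h_k=o(\Delta_0)$. By the oracle tail bound, with probability tending to one the oracle quantiles for $z\in[1/3,2/3]$ are the same in every good block as in the full sample. Proposition 4 and (21) then show that all good reports of one kind are within $o_P(h_k)$ of the same oracle statistic. So is their group's sample median. The second moments converge as in Appendix C-C, because $n^2(np)^{-2}\le1$. ∎

## REFERENCES

[1] B. Zhang, J. Geng, and L. Lai, "Change-point estimation in high dimensional regression models," manuscript.

[2] A. Rinaldo, D. Wang, Q. Wen, R. Willett, and Y. Yu, "Localizing changes in high-dimensional regression models," in *Proc. AISTATS*, 2021.

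[3] D. Wang, Z. Zhao, K. Lin, and R. Willett, "Statistically and computationally efficient change point localization in regression settings," *J. Mach. Learn. Res.*, 2021.

[4] H. Cho and D. Owens, "High-dimensional data segmentation in regression settings permitting temporal dependence and non-Gaussianity," *Electron. J. Statist.*, 2024.

[5] H. Cho, T. Kley, and H. Li, "Detection and inference of changes in high-dimensional linear regression with non-sparse structures," arXiv:2402.06915.

[6] H. Cho and H. Li, "Covariance scanning for adaptively optimal change point detection in high-dimensional linear models," arXiv:2507.02552.

[7] H. Xu, D. Wang, Z. Zhao, and Y. Yu, "Change point inference in high-dimensional regression models under temporal dependence," *Ann. Statist.*, 2024; arXiv:2207.12453.

[8] K. Lin, J. Sharpnack, A. Rinaldo, and R. J. Tibshirani, "Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates," arXiv:1606.06746.

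[9] T. Zhang, "Element-wise estimation error of a total variation regularized estimator for change point detection," arXiv:1901.00914.

[10] C. R. Rojas and B. Wahlberg, "On change point detection using the fused lasso method," arXiv:1401.5408.

[11] "Limit distribution theory for univariate total variation denoising," arXiv:2612.47023.

[12] A. Chambolle, "Total variation minimization and a class of binary MRF models," in *Proc. EMMCVPR*, 2005.

[13] T. T. Cai, A. R. Zhang, and Y. Zhou, "Sparse group Lasso: Optimal sample complexity, convergence rate, and statistical inference," *IEEE Trans. Inf. Theory*, 2022.

[14] F. Ortelli and S. van de Geer, "Prediction bounds for higher order total variation regularized least squares," *Ann. Statist.*, 2021.

[15] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Ann. Statist.*, 2009.

[16] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *Proc. Natl. Acad. Sci. USA*, 2013.

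[17] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Optimal stable nonlinear approximation," *Found. Comput. Math.*, 2022.

[18] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[19] H. Rubin and K.-S. Song, "Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise," *Ann. Statist.*, 1995.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
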